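\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}^{\alpha}_{K_0}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\title{An Inverse Theorem for Mixtures of Polynomial Experts\\ with High-Dimensional Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture-of-experts model can be enlarged by adding experts or by raising their degree. We compare these options for each individual target, with constants independent of the number $s$ of covariates. The covariates are Gaussian, the regression function lies in a Gaussian Sobolev ball, and the accuracy is fixed. The gates are flat or hierarchical softmax gates with affine scores of arbitrary size. We prove that the gate-weighted squared error of any $m$ experts of degree $k$ is matched, up to an arbitrarily small loss, by one polynomial that has degree $k$ outside a subspace of dimension $(\log m)^{O(1)}$. Conversely, a subspace of dimension $r$ can be handled by $e^{O(r)}$ experts. The required power of $\log m$ depends on the accuracy. We determine it up to an additive $O(k)$ when $k\ne1$, and asymptotically up to a factor of two when $k=1$. For bounded targets and responses taking at least three values, the dimension of this subspace characterizes the number of experts needed in Kullback--Leibler divergence, up to polynomial changes in $\log m$ and in the accuracy. For bounded targets we also obtain a single-expert estimator that competes with all $m$-expert mixtures, up to a constant factor and the same loss, and whose estimation error is polylogarithmic in $m$.
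\end{abstract}

\section{Introduction}

Mixture-of-experts models (ME) \citep{jacobs1991} and their hierarchical version (HME) \citep{jordan1994} describe the law of a response $Y$ given covariates $X\in\R^s$. They combine $m$ regression models, the experts, through weights that depend on $X$, the gate. A richer model can be obtained from more experts or from more complex ones, and practice is divided between the two. \citet{geweke2007} mix simple regressions. \citet{villani2009} find that mixtures of simple experts deteriorate as covariates are added, and recommend richer experts.

\citet{mendes2011} formulated the issue as two questions: (i) how many experts should be used, and (ii) whether a given number of parameters is better spent on many simple experts or on a few complex ones. Their experts are generalized linear models with polynomial predictors of degree $k$. For targets with $\alpha$ derivatives, their bound on the Kullback--Leibler (KL) divergence of the maximum likelihood estimator is
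\begin{equation}\label{eq:MJ}
m^{-2[\alpha\wedge(k+1)]/s}+(mJ_k+v_m)\frac{\log n}{n}.
\end{equation}
Here $J_k=\binom{s+k}{k}$, $v_m$ counts the parameters of the gate, and $n$ is the sample size. From this bound they suggest that, for very smooth targets, a larger $s$ favors simpler and more numerous experts.

A worst-case upper bound cannot tell us whether adding experts will help for a given target. Moreover, for fixed $\alpha$ and $k$, the first term of \eqref{eq:MJ} hardly moves until $m$ is exponential in $s$. We therefore ask the inverse question: \textit{which targets can a moderate number of experts approximate?}

We answer it for Gaussian covariates, at fixed accuracy, and for gates built from affine scores. Suppose that $m$ experts of degree $k$ approximate a smooth regression function $h$. We show that $h$ is then close to a \textit{varying-coefficient model}: a polynomial of degree $k$ in $x$ whose coefficients depend on only $(\log m)^{O(1)}$ linear indices. Conversely, $e^{O(r)}$ experts can imitate such a model with $r$ indices. Thus the gate takes care of polylogarithmically many directions, and the degree of the experts must take care of all the others. No constant depends on $s$, and the parameters of the gates and experts are unrestricted.

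This gives answers to both questions. For (i), the logarithm of the necessary number of experts is polynomially equivalent to the number of indices of the target. For (ii), one structured expert with $s^{k\vee1}(\log m)^{O(1)}$ parameters does as well as any $m$ experts of degree $k$, up to a small fixed loss. If the part of the target above degree $k$ is spread evenly over all directions, then even $\exp(s^{o(1)})$ experts do not improve on a single expert of the same degree. These comparisons are made in the squared-error criterion of \citet{jiang1999}. The answer to (i) carries over to the KL divergence for bounded targets and non-binary responses.

Earlier approximation results for ME, among them \citet{zeevi1998}, \citet{jiang1999}, \citet{norets2010} and \citet{he2026}, give upper bounds over smoothness classes. \citet{ghosh2026} show that a cost linear in $m$ is unavoidable when estimating an arbitrary mixture. Our estimator avoids that cost because the target is smooth and a fixed loss of accuracy is allowed.

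The closest results that we know concern polytopes in Gaussian space. \citet{klivans2008}, using a bound of Nazarov, approximate a polytope with $m$ facets by a polynomial of degree $O(\log m)$ in all $s$ variables. \citet{de2023} show that the Euclidean ball needs $2^{\Theta(\sqrt s)}$ facets, by bounding the rate at which the measure of a polytope grows under dilation. We use the same quantity, with the dilation centered at the mean of a cell. \citet{de2024} approximate norms and polytopes of bounded width by functions of few directions; their bound for polytopes is doubly exponential in a power of the width. On the Boolean cube, the analogue of our case $k=0$ is the concentration of the low-degree Fourier coefficients of a small DNF formula \citep{mansour1995}. These results do not treat arbitrary convex partitions carrying polynomial pieces.

Two further devices are borrowed. We select directions from the second moment matrix of the gradient, as in \citet{samarov1993}, \citet{constantine2014} and \citet{diakonikolas2023}. We smooth polytopes by a soft maximum, as in \citet{cck2013}. Conditional Gaussian covariances on polyhedra also appear in recent central limit theorems \citep{su2026}.

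We write $\gamma$ for the standard Gaussian measure on $\R^s$, $\|\cdot\|_q$ for the norm of $L^q(\gamma)$, and $\|\cdot\|_{q,\mu}$ for that of $L^q(\mu)$. The Euclidean norm of a vector or tensor is $|\cdot|$, and $x_V$ is the orthogonal projection of $x$ on a subspace $V$. A polynomial ``of degree $k$'' may have a smaller degree. We always set
\[
L=\log(em).
\]
Constants $C$ and $c$ may change from line to line, and never depend on $s$, $m$ or $n$.

Section \ref{s:prelim} describes the models and Section \ref{s:main} states the results. Section \ref{s:effects} draws the consequences for the choice of $m$ and $k$, and Section \ref{s:concl} concludes. Appendix \ref{ap:orth} proves the key estimate, and the other appendices contain the remaining proofs.

\section{Preliminaries}\label{s:prelim}

\subsection{Target density}

The observations $(X_i,Y_i)$ are i.i.d.\ with $X\sim\gamma$. Any other nondegenerate Gaussian design reduces to this one by an affine change of variables. The conditional density of $Y$ is $p(y|x)=\pi(h(x),y)$, where
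\[
\pi(\theta,y)=\exp\{y\,a(\theta)-\psi(a(\theta))+c(y)\}
\]
is a nondegenerate exponential family. The function $a$ maps $\R$ into the interior of the natural parameter space and has a continuous positive derivative. For a conditional density $f$ we put $KL(p,f)=\E\log\{p(Y|X)/f(Y|X)\}$.

Let $h=\sum_{i\ge0}h^{(i)}$ be the decomposition of $h$ into Hermite polynomials of total degree $i$. Write $h^{\le d}$ and $h^{>d}$ for the corresponding partial sums. For $\alpha\ge1$ and $K_0\ge1$, the Gaussian Sobolev ball is
\[
\W=\Big\{h:\ \sum_{i\ge0}(1+i)^\alpha\|h^{(i)}\|_2^2\le K_0^2\Big\}.
\]
When $\alpha=1$ the condition reads $\E h^2+\E|\nabla h|^2\le K_0^2$, so bounded Lipschitz functions are covered in every dimension. For $h\in\W$,
\begin{equation}\label{eq:tail}
\|h^{>d}\|_2\le K_0(d+2)^{-\alpha/2}.
\end{equation}

The next assumption is used only to relate the KL divergence to squared error. It admits the Poisson, exponential, normal and non-binary binomial families.

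\begin{assumption}\label{a:family}
The support of $\pi(\theta,\cdot)$ has at least three points. Either $|h|\le B$, or $\pi(\theta,\cdot)$ is the $N(\theta,1)$ density and $\|h\|_{10}\le B$.
\end{assumption}

\subsection{Mixture-of-experts model}

A mixture of $m$ experts of degree $k$ is a conditional density
\[
f(y|x)=\sum_{j=1}^m g_j(x)\,\pi(P_j(x),y),
\]
where the $P_j$ are polynomials of degree $k$, $g_j\ge0$ and $\sum_jg_j=1$. The gate is a \textit{softmax gate} if $g_j$ is proportional to the exponential of an affine score $\sigma_j(x)$. Our lower bounds hold for a larger class.

\begin{definition}[Convex gate]
A convex partition is a family of convex sets $Q_1,\dots,Q_m$ that partition $\R^s$ up to null sets. A gate is convex if there is a random convex partition with $g_j(x)=\Pr(x\in Q_j)$ for almost every $x$. We denote by $\F_{m,k}$ the class of mixtures with a convex gate and at most $m$ experts of degree $k$.
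\end{definition}

Softmax gates are convex. Indeed, $g_j(x)$ is the probability that $j$ maximizes $\sigma_j(x)+G_j$ for independent Gumbel variables $G_j$ \citep{mcfadden1974}. Applying this at each node shows that HME gates on trees of any shape are convex. So are oblique decision trees. A top-$K$ softmax gate on $M$ experts becomes convex, with $m\le KM^K$, if we use a separate copy of each expert for each active set.

Following \citet{jiang1999}, we use the \textit{upper divergence} and the associated approximation error,
\[
\D(h,f)=\sum_{j=1}^m\int g_j\,(h-P_j)^2\,d\gamma,\qquad
A_{m,k}(h)=\inf_{f\in\F_{m,k}}\D(h,f)^{1/2}.
\]
The upper divergence is linear in the gate, so it is an average over the random partition. Hence
\begin{equation}\label{eq:hard}
A_{m,k}(h)=\inf_F\|h-F\|_2,
\end{equation}
where $F$ ranges over the functions that are polynomials of degree $k$ on each cell of a convex partition with at most $m$ cells.

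\begin{lemma}\label{l:kl}
Under Assumption \ref{a:family} there is a constant $C$, depending only on $k$, $B$ and the family, with the following properties.
\begin{enumerate}
\item[(i)] $A_{m,k}(h)\le C\,KL(p,f)^{1/5}$ for every $f\in\F_{m,k}$.
\item[(ii)] If $f\in\F_{m,k}$ has a softmax gate and $\D(h,f)\le\delta^2$ with $0<\delta\le1/2$, then some $f'\in\F_{2m,k}$ with a softmax gate has $KL(p,f')\le C\delta^2\log(1/\delta)$.
\end{enumerate}
\end{lemma}

\subsection{Varying-coefficient models}

For a subspace $V\subset\R^s$, let $\M_k(V)$ consist of the functions in $L^2(\gamma)$ that are polynomials of degree $k$ in $x_{V^\perp}$, with coefficients that are arbitrary functions of $x_V$. These are varying-coefficient models with $\dim V$ indices \citep{hastie1993,fan2003}. For $k=0$ they are multi-index models. In a Hermite basis adapted to $V\oplus V^\perp$, the space $\M_k(V)$ is the closed span of the basis elements of degree at most $k$ in $x_{V^\perp}$. Define
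\[
\Delta_k(h,V)=\inf_{F\in\M_k(V)}\|h-F\|_2,\qquad
r_k(h,\eps)=\min\{\dim V:\ \Delta_k(h,V)\le\eps\}.
\]
We call $r_k(h,\eps)$ the \textit{index dimension} of $h$ relative to degree $k$.

\section{Main results}\label{s:main}

\subsection{Approximation error}

\begin{theorem}[Inverse theorem]\label{thm:inverse}
Fix integers $d>k\ge0$ and numbers $K_0\ge1$, $0<\eps\le1$. There is a constant $C_1=C_1(k,d,K_0,\eps)$ such that the following holds for all $s$, all $m$ and all $h$ with $\|h\|_2\le K_0$. There exist a subspace $V$ with
\[
\dim V\le C_1\,(\log em)^{d+3k+3}
\]
and a polynomial $h^*\in\M_k(V)$ of degree $d$, with $\|h^*\|_2\le K_0$, such that
\begin{equation}\label{eq:inverse}
\|h-h^*\|_2^2\le\big(A_{m,k}(h)+\eps\big)^2+\|h^{>d}\|_2^2 .
\end{equation}
In particular, if $h\in\W$, then
\begin{equation}\label{eq:inverse2}
\Delta_k(h,V)\le A_{m,k}(h)+K_0(d+2)^{-\alpha/2}+\eps .
\end{equation}
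\end{theorem}

The factor in front of $A_{m,k}(h)$ is one, so the theorem is informative even when the best mixture fits poorly. The subspace is spanned by the leading eigenvectors of $\E[\nabla h^{\le d}(\nabla h^{\le d})']$. It is determined by the target and serves for all mixtures at once. The gate itself may depend on all $s$ directions, and may use different directions in different regions.

\begin{remark}\label{rem:mean}
The same conclusion holds for the averaged predictor $\sum_jg_jP_j$. One may replace $A_{m,k}(h)$ by the infimum of $\|h-\sum_jg_jP_j\|_2$ over the mixtures in $\F_{m,k}$ with $\sum_j\int g_jP_j^2\,d\gamma\le K_1^2$. The constant $C_1$ then also depends on $K_1$.
\end{remark}

The converse is elementary.

\begin{theorem}[Direct theorem]\label{thm:direct}
Let $h\in\W$, $0<\eps\le1$, and let $V$ have dimension $r$. There is a mixture $f$ with a softmax gate and at most $(20K_0^2/\eps^2)^r$ experts of degree $k$ such that $\D(h,f)\le\Delta_k(h,V)^2+\eps^2$.
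\end{theorem}

In \eqref{eq:inverse2}, a smaller remainder is paid for by a higher power of $\log m$. This is unavoidable.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $q=d-k$ if $k\ne1$ and $q=\lfloor(d-1)/2\rfloor$ if $k=1$, and suppose $q\ge1$. For every $\eps>0$ there are $c>0$ and $m_0$ with the following property. For each $m\ge m_0$ there exist a dimension $s$, a target $h\in\W$ and a mixture $f\in\F_{m,k}$ with a softmax gate such that $\D(h,f)\le\eps^2$, while
\[
\Delta_k(h,V)\ge K_0(d+2)^{-\alpha/2}-\eps\qquad\text{whenever }\dim V\le c\,(\log m)^{q}.
\]
\end{theorem}

The remainders in \eqref{eq:inverse2} and Theorem \ref{thm:sharp} coincide. Consider, then, the smallest power of $\log m$ for which varying-coefficient models match mixtures to within a small tolerance $\delta$, uniformly over $\W$. For $k\neq1$ it equals $(K_0/\delta)^{2/\alpha}$ up to an additive $O(k+1)$. For $k=1$ it lies asymptotically between one half of this value and the value itself.

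\subsection{Number of experts}

We now state the characterization in KL divergence.

\begin{theorem}[Number of experts]\label{thm:number}
Let $h\in\W$ satisfy Assumption \ref{a:family} and let $0<\eps\le1/4$. Put $r=r_k(h,\eps)$ and $d=\max\{k+1,\lceil(3K_0/\eps)^{2/\alpha}\rceil\}$. There are positive constants $c_0,C_0$, depending only on $k$, $B$ and the family, and $c_1=c_1(k,\alpha,K_0,\eps)>0$, such that:
\begin{enumerate}
\item[(i)] every $f\in\F_{m,k}$ with $KL(p,f)\le c_0\eps^5$ satisfies $\log(em)\ge c_1\,r^{1/(d+3k+3)}$;
\item[(ii)] some $f\in\F_{m,k}$ with a softmax gate and $m\le2(20K_0^2/\eps^2)^r$ satisfies $KL(p,f)\le C_0\eps^2\log(1/\eps)$.
\end{enumerate}
\end{theorem}

Consider a sequence of such targets with $s\to\infty$ and with $\alpha$, $K_0$, $B$ and the family fixed. Every fixed KL accuracy can be reached with boundedly many experts if and only if $r_k(h,\eps)$ is bounded for every $\eps$. The same equivalence holds between $m=\exp\{(\log s)^{O(1)}\}$ and $r_k=(\log s)^{O(1)}$, and between $m=\exp\{s^{o(1)}\}$ and $r_k\le s^{o(1)}$.

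\subsection{Convergence rate}

Theorem \ref{thm:inverse} suggests fitting one expert of the form $h^*$. Let $r=\min\{s,\lceil C_1L^{d+3k+3}\rceil\}$. Let $\mathcal S$ be the set of polynomials of degree $d$ and norm at most $K_0$ that belong to $\M_k(V)$ for some $V$ of dimension $r$. Take a smallest $\eps$-net $\mathcal N$ of $\mathcal S$ in $L^2(\gamma)$, and truncate its elements to $[-B,B]$. Let $\hat h$ maximize the likelihood $\prod_i\pi(F(X_i),Y_i)$ over these truncated functions $F$, and put $\hat p(y|x)=\pi(\hat h(x),y)$.

\begin{theorem}[Convergence rate]\label{thm:rate}
Let $h\in\W$ with $|h|\le B$, and let $d>k$ and $0<\eps\le1$. Then
\[
\E\,KL(p,\hat p)\le C\Big\{A_{m,k}(h)^2+K_0^2(d+2)^{-\alpha}+\eps^2\Big\}
+C_2\,\frac{s^{k\vee1}(\log em)^{d(d+3k+3)}}{n}.
\]
The constant $C$ depends only on $B$ and the family, and $C_2$ depends also on $k,d,K_0,\eps$.
\end{theorem}

For softmax gates, the estimation term of \eqref{eq:MJ} has order $m\,s^{k\vee1}\log n/n$. Theorem \ref{thm:rate} replaces $m$ by a power of $\log m$, at the price of a fixed error that can be made as small as desired. It also covers binary responses. We make no claim that $\hat h$ can be computed efficiently.

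\section{Effects of $m$ and $k$}\label{s:effects}

The results above divide the work between the gate and the experts. If the index dimension is small, many simple experts are effective. A single-index target in $\W$ needs only $O(\eps^{-2})$ constant experts, however high its Hermite degree.

At the other extreme are targets with no preferred direction. Call a sequence of targets in $\W$, indexed by $s$, \textit{diffuse above degree $k$} if for each $i>k$ there is a constant $C_i$ such that
\[
\|\partial_uh^{(i)}\|_2^2\le C_i/s\qquad\text{for all unit vectors }u .
\]
For example, let $h(x)=s^{-1/2}\sum_{l=1}^s\phi(x_l)$, where $\phi$ is a fixed mean-zero function in the one-dimensional ball $\W$. Then $\|\partial_uh^{(i)}\|_2^2=i\|\phi^{(i)}\|_2^2/s$ for $i\ge2$, so $h$ is diffuse above every degree $k\ge1$.

\begin{proposition}\label{pro:diffuse}
Fix $k$, and let $h$ be diffuse above degree $k$ as $s\to\infty$.

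I. If $\log m\le s^{o(1)}$, then $A_{m,k}(h)=A_{1,k}(h)+o(1)$.

II. Suppose that $h$ is a polynomial of degree $k+1$ with $\|h^{(k+1)}\|_2=1$, and that $Y|X\sim N(h(X),1)$. There is $c>0$ such that $KL(p,f)\ge c$ for all $f\in\F_{m,k}$ whenever $\log(em)\le c\,s^{1/(4k+4)}$. One expert of degree $k+1$ has zero divergence.

III. Let $k<\kappa<k+1$. Among all pairs $(m,k')$ with $mJ_{k'}\le s^\kappa$, the pair $(1,k)$ minimizes $A_{m,k'}(h)$ up to $o(1)$.
\end{proposition}

\begin{remark}
For diffuse targets, Result III settles question (ii) under a polynomial budget: use one expert, of the highest affordable degree. The resulting error is a staircase in $\kappa$, like the one found for kernel methods by \citet{ghorbani2021}. The advice is opposite to that drawn from \eqref{eq:MJ}. The two statements are compatible, since \eqref{eq:MJ} is an upper bound for a fixed compact domain.
\end{remark}

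\begin{remark}
Results I and III concern the upper divergence. In KL divergence, additional experts can still help by modeling the unexplained part of $h$ as overdispersion. Result II shows that they cannot bring the divergence to zero.
\end{remark}

\section{Conclusion}\label{s:concl}

With Gaussian covariates and at fixed accuracy, the number of polynomial experts that a smooth target requires is governed by its index dimension. Mixtures of $m$ experts of degree $k$ approximate the targets that have degree $k$ outside polylogarithmically many directions, and no others, in the two-sided sense of Theorems \ref{thm:inverse} and \ref{thm:direct}.

The constants grow as the accuracy improves, so our results do not replace the classical rates for fixed $s$. The proof uses both the Gaussian design and the convexity of the gate. It does not cover quadratic scores, and Theorem \ref{thm:number} does not cover binary responses. We have not closed the factor of two in the exponent for linear experts, and we do not claim that the exponent $1/(4k+4)$ in Proposition \ref{pro:diffuse} is optimal.

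\appendix

\section{Showing the orthogonality bound}\label{ap:orth}

Theorem \ref{thm:inverse} rests on the following estimate.

\begin{proposition}[Orthogonality]\label{pro:orth}
For integers $d>k\ge0$ and $0<\delta\le1$ there is $c_*=c_*(k,d,\delta)>0$ with the following property. Let $V$ be a subspace. Let $R$ be a polynomial of degree $d$, orthogonal to $\M_k(V)$, with $\|R\|_2\le1$ and
\[
\|\partial_uR\|_2^2\le\lambda:=c_*L^{-(d+3k+3)}\qquad\text{for all unit vectors }u\in V^\perp .
\]
If $F$ is a polynomial of degree $k$ on each cell of a convex partition with at most $m$ cells, then $|\E[RF]|\le\delta\|F\|_2$.
\end{proposition}

The idea is as follows. A typical cell is narrow in only $O(L)$ directions, and a small dilation hardly changes its mass. We can therefore replace it by a smooth weight whose derivatives, in the remaining directions, are built from at most $m$ fixed vectors of length $O(L^2)$. Integrating by parts $k+1$ times puts at least one derivative on the weight, because the expert has degree $k$. What remains is a derivative of $R$ along one of the fixed vectors, and this is small.

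We use four standard facts.
\begin{enumerate}
\item[(F1)] The measure $\gamma$ conditioned on a convex set has covariance $\Sigma\preceq I$ \citep{brascamp1976}.
\item[(F2)] For convex $Q,Q'$ and $0<\theta<1$, $\gamma((1-\theta)Q+\theta Q')\ge\gamma(Q)^{1-\theta}\gamma(Q')^\theta$ \citep{prekopa1973}.
\item[(F3)] If $P$ is a polynomial of degree $i$ and $q\ge2$, then $\|P\|_q\le(q-1)^{i/2}\|P\|_2$ \citep[Theorem 5.10]{janson1997}. By Minkowski's inequality this extends to vector-valued $P$.
\item[(F4)] Let $\mu$ be a log-concave probability measure, $P$ a polynomial of degree $i$, and $1\le q<\infty$. If $\mu(|P|\le t)\ge1/2$, then $\|P\|_{q,\mu}\le C_{i,q}\,t$. This follows from Theorem 8 of \citet{carbery2001}, which gives $\mu(|P|\le t)\le Cqi\,(t/\|P\|_{q,\mu})^{1/i}$ for $i\ge1$.
\end{enumerate}

Discard the null cells. Any two remaining cells are separated by a hyperplane. Intersecting the resulting half-spaces enlarges each cell to a polyhedron, and these polyhedra have disjoint interiors. So, up to null sets, each cell is an intersection of at most $m$ half-spaces.

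Let $w_j=\gamma(Q_j)$, and let $\mu_j$ be $\gamma$ conditioned on $Q_j$. Denote its mean and covariance by $b_j$ and $\Sigma_j$. Put $t_j=\tr(I-\Sigma_j)$, which is nonnegative by (F1). Fix $0<\eta\le1/9$, and call a cell \textit{typical} if $w_j\ge\eta/m$ and $t_j\le2L/\eta$.

\begin{lemma}\label{l:typical}
The cells that are not typical have total measure at most $2\eta$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $e^{|b_j|^2}\le\int e^{b_j'x}d\mu_j\le e^{|b_j|^2/2}/w_j$. Hence $|b_j|^2\le2\log(1/w_j)$. Taking traces in $\sum_jw_j(\Sigma_j+b_jb_j')=I$ gives
\[
\sum_jw_jt_j=\sum_jw_j|b_j|^2\le2\sum_jw_j\log(1/w_j)\le2\log m .
\]
By Markov's inequality, the cells with $t_j>2L/\eta$ have total measure at most $\eta$. So do the cells with $w_j<\eta/m$.
\end{proof}

Fix a typical cell and drop the index $j$. Its mean is an interior point, so we can write
\[
Q=\{x:\ v_i'(x-b)\le1\text{ for all }i\}
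\]
with at most $m$ vectors $v_i$. Put $\beta=2L\log(em/\eta)/\eta^2$, so that $1\le\beta\le C_\eta L^2$. Define
\[
\chi(x)=\Big(1+\frac\eta m\sum_ie^{\beta\{v_i'(x-b)-1\}}\Big)^{-1},\qquad
d\nu=\frac{\chi\,d\gamma}{\int\chi\,d\gamma}.
\]
The measure $\nu$ is log-concave, because $-\log\chi$ is convex.

\begin{lemma}\label{l:smooth}
We have $\nu\ge(1-3\eta)\mu$ and $d\nu/d\gamma\le2m/\eta$. Moreover, $v_i'\Sigma v_i\le C$ for an absolute constant $C$.
\end{lemma}
\begin{proof}
Let $Q_u=b+(1+u)(Q-b)$. By (F2), $u\mapsto\log\gamma(Q_u)$ is concave. If $\varphi$ is the density of $\gamma$, then
\[
\gamma(Q_u)=(1+u)^s\int_Q\varphi\big(b+(1+u)(x-b)\big)\,dx .
\]
The logarithmic derivative at $u=0$ is therefore $s-\int x'(x-b)\,d\mu=t$. It follows that $\gamma(Q_u)\le we^{tu}$ for $u\ge0$.

If $\chi(x)>y$ with $0<y<1$, then $x\in Q_u$ for $u=\beta^{-1}\log\{m/(\eta y)\}$. Since $t/\beta\le\eta/\log(em/\eta)$,
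\[
\int\chi\,d\gamma=\int_0^1\gamma(\chi>y)\,dy\le w\int_0^1\Big(\frac m{\eta y}\Big)^{t/\beta}dy\le\frac{we^\eta}{1-\eta}.
\]
On $Q$ we have $\chi\ge1/(1+\eta)$. Thus $\nu\ge(1-\eta)^3\mu\ge(1-3\eta)\mu$, and $d\nu/d\gamma\le(1+\eta)/w\le2m/\eta$.

Finally, under $\mu$ the variable $v_i'(x-b)$ has mean zero and is at most $1$. Its mean absolute value is then at most $2$, so it lies in $[-4,4]$ with probability at least $1/2$. Apply (F4).
\end{proof}

\begin{lemma}\label{l:transfer}
Let $P$ be a polynomial of degree $i$, and let $P_1,\dots,P_N$, $N\le m$, be vector-valued polynomials of degree $i$. Then
\begin{gather}
\|P\|_{4,\nu}\le C_i\|P\|_{2,\mu},\label{eq:t1}\\
\big\|\max_l|P_l|\big\|_{2,\nu}\le C_{i,\eta}\,L^{i/2}\max_l\|P_l\|_2 .\label{eq:t2}
\end{gather}
\end{lemma}
\begin{proof}
The event $|P|\le2\|P\|_{2,\mu}$ has $\mu$-probability at least $3/4$. Its $\nu$-probability is therefore at least $\frac34(1-3\eta)\ge\frac12$, and (F4) gives \eqref{eq:t1}. For $q\ge2$, Lemma \ref{l:smooth} and (F3) bound the left side of \eqref{eq:t2} by
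\[
\Big(\sum_l\int|P_l|^qd\nu\Big)^{1/q}\le(2m^2/\eta)^{1/q}\,q^{i/2}\max_l\|P_l\|_2 .
\]
Take $q=2+\log(2m^2/\eta)$.
\end{proof}

Let $V_0$ be the span of the eigenvectors of $\Sigma$ with eigenvalue below $1/2$. By (F1), $\dim V_0\le2t$. Put $U=(V+V_0)^\perp$, and let $W$ be the orthogonal complement of $U$ in $V^\perp$. Then
\[
\R^s=V\oplus W\oplus U,\qquad \dim W\le2t\le4L/\eta .
\]
Write $\tilde v_i=(v_i)_U$. Since $U\subset V_0^\perp$, Lemma \ref{l:smooth} gives $|\tilde v_i|^2\le2v_i'\Sigma v_i\le C$. \textit{In the rest of this appendix, $\nabla$ denotes differentiation along $U$ only.}

\begin{lemma}\label{l:markov}
(i) For $l\ge1$, at each point $x$,
\[
\nabla^l\chi=\beta^l\chi\sum_{i_1,\dots,i_l}c_{i_1\dots i_l}(x)\,\tilde v_{i_1}\otimes\dots\otimes\tilde v_{i_l},
\qquad\sum|c_{i_1\dots i_l}(x)|\le C_l .
\]
(ii) If $P$ is a polynomial of degree $k$ and $0\le l\le k$, then $\|\nabla^lP\|_{2,\nu}\le C_k\beta^l\|P\|_{2,\nu}$.
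\end{lemma}
\begin{proof}
Fix $x$. Let $\xi$ be a random vector that equals $0$ with probability $\chi(x)$, and equals $\beta\tilde v_i$ with probability $\chi(x)(\eta/m)e^{\beta\{v_i'(x-b)-1\}}$. For $z\in U$,
\[
\chi(x+z)=\chi(x)/\E e^{\xi'z}.
\]
The $l$th derivative of $1/\E e^{\xi'z}$ at $z=0$ is a linear combination of tensor products of moments of $\xi$, of total order $l$. Its coefficients depend only on $l$. This proves (i). The same identity gives $-\nabla^2\log\chi=\operatorname{Cov}(\xi)\preceq C\beta^2I$.

For (ii), write $d\nu=e^{-\Phi}dx$. Then $\nabla^2\Phi\preceq\Lambda I$ with $\Lambda=1+C\beta^2$. Put $\mathcal AP=\tr\nabla^2P-\nabla\Phi'\nabla P$. Integration by parts gives $\|\nabla P\|_{2,\nu}^2=-\int P\,\mathcal AP\,d\nu$, together with Bochner's identity
\[
\|\mathcal AP\|_{2,\nu}^2=\|\nabla^2P\|_{2,\nu}^2+\int\nabla P'\,\nabla^2\Phi\,\nabla P\,d\nu .
\]
There are no boundary terms, since $\Phi$ is smooth with bounded Hessian and $\nu$ has Gaussian tails.

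We claim that $\|\nabla P\|_{2,\nu}^2\le i\Lambda\|P\|_{2,\nu}^2$ for $P$ of degree $i$. This is clear for $i=0$. If it holds for $i-1$, apply it to the entries of $\nabla P$ to get $\|\mathcal AP\|_{2,\nu}^2\le i\Lambda\|\nabla P\|_{2,\nu}^2$. Hence
\[
\|\nabla P\|_{2,\nu}^2\le\|P\|_{2,\nu}\sqrt{i\Lambda}\,\|\nabla P\|_{2,\nu},
\]
which is the claim for $i$. Applying the claim $l$ times, entry by entry, proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:orth}]
Here $C$ depends only on $(k,d)$, and $C_\eta$ depends also on $\eta$. Fix a typical cell, on which $F$ equals a polynomial $P$.

\textit{Step 1: passing from $\mu$ to $\nu$.} By Lemma \ref{l:smooth}, $\nu=(1-3\eta)\mu+3\eta\nu'$ for a probability measure $\nu'$. By the Cauchy--Schwarz inequality and \eqref{eq:t1},
\[
3\eta\Big|\int RP\,d\nu'\Big|\le\sqrt{3\eta}\,\|RP\|_{2,\nu}\le C\sqrt\eta\,\|R\|_{2,\mu}\|P\|_{2,\mu}.
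\]
Therefore
\begin{equation}\label{eq:s1}
\Big|\int RP\,d\mu\Big|\le2\Big|\int RP\,d\nu\Big|+C\sqrt\eta\,\|R\|_{2,\mu}\|P\|_{2,\mu}.
\end{equation}

\textit{Step 2: the narrow directions.} Expand $R$ in a Hermite basis adapted to $V\oplus W\oplus U$. Let $R_i$ collect the terms of degree $i$ in $x_U$. Put $R^+=\sum_{i>k}R_i$ and $R^-=R-R^+$. Since $R$ is orthogonal to $\M_k(V)$, each term of $R^-$ has positive degree in $x_W$. Summing over an orthonormal basis of $W$,
\[
\|R^-\|_2^2\le\sum_u\|\partial_uR\|_2^2\le4L\lambda/\eta .
\]
By \eqref{eq:t1} and \eqref{eq:t2},
\begin{equation}\label{eq:s2}
\Big|\int R^-P\,d\nu\Big|\le C_\eta\sqrt\lambda\,L^{(d+1)/2}\|P\|_{2,\mu}.
\end{equation}

\textit{Step 3: integration by parts.} Write $(i)_l=i(i-1)\cdots(i-l+1)$. If $G_i$ and $G_i'$ are the parts of $G$ and $G'$ of Hermite degree $i$ in $x_U$, then
\begin{equation}\label{eq:herm}
\E\langle\nabla^lG,\nabla^lG'\rangle=\sum_i(i)_l\,\E[G_iG_i'].
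\end{equation}
Put $S=\sum_{i>k}R_i/(i)_{k+1}$. The function $\chi P$ is smooth, with derivatives of polynomial growth, so \eqref{eq:herm} gives
\[
\E[R^+\chi P]=\E\langle\nabla^{k+1}S,\nabla^{k+1}(\chi P)\rangle
=\sum_{l=1}^{k+1}\binom{k+1}{l}\E\langle\nabla^{k+1}S,\nabla^l\chi\otimes\nabla^{k+1-l}P\rangle .
\]
We used the symmetry of $\nabla^{k+1}S$. The term $l=0$ is absent because $P$ has degree $k$. By Lemma \ref{l:markov}(i) and $|\tilde v_i|\le C$,
\begin{equation}\label{eq:s3a}
\Big|\int R^+P\,d\nu\Big|\le C\sum_{l=1}^{k+1}\beta^l\int\max_i|\nabla^k\partial_{\tilde v_i}S|\;|\nabla^{k+1-l}P|\,d\nu .
\end{equation}

For a unit vector $u\in U$, the function $\partial_uR_i$ is the part of $\partial_uR$ of degree $i-1$ in $x_U$. Hence \eqref{eq:herm} gives
\[
\|\nabla^k\partial_uS\|_2^2=\sum_{i>k}\frac{(i-1)_k}{(i)_{k+1}^2}\|\partial_uR_i\|_2^2\le\|\partial_uR\|_2^2\le\lambda .
\]
The polynomials $\nabla^k\partial_{\tilde v_i}S$ have degree $d-k-1$. Apply the Cauchy--Schwarz inequality in \eqref{eq:s3a}, followed by \eqref{eq:t2}, Lemma \ref{l:markov}(ii) and \eqref{eq:t1}. We obtain
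\begin{equation}\label{eq:s3}
\Big|\int R^+P\,d\nu\Big|\le C_\eta\beta^{k+1}\sqrt\lambda\,L^{(d-k-1)/2}\|P\|_{2,\mu}
\le C_\eta\sqrt\lambda\,L^{(d+3k+3)/2}\|P\|_{2,\mu}.
\end{equation}

\textit{Step 4: summing over cells.} By \eqref{eq:s1}, \eqref{eq:s2}, \eqref{eq:s3} and the definition of $\lambda$, each typical cell satisfies
\[
\Big|\int RF\,d\mu_j\Big|\le\big(C\sqrt\eta\,\|R\|_{2,\mu_j}+C_\eta\sqrt{c_*}\big)\|F\|_{2,\mu_j}.
\]
Multiply by $w_j$, sum, and use the Cauchy--Schwarz inequality. The typical cells contribute at most $(C\sqrt\eta+C_\eta\sqrt{c_*})\|F\|_2$. By H\"older's inequality, Lemma \ref{l:typical} and (F3), the other cells contribute at most
\[
(2\eta)^{1/4}\|R\|_4\|F\|_2\le C\eta^{1/4}\|F\|_2 .
\]
Choose first $\eta$ and then $c_*$ so that the total is at most $\delta\|F\|_2$.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:inverse} and Remark \ref{rem:mean}]
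Take $\lambda$ from Proposition \ref{pro:orth} with $\delta=\eps^2/K_0^2$. The matrix $\E[\nabla h^{\le d}(\nabla h^{\le d})']$ has trace $\sum_{i\le d}i\|h^{(i)}\|_2^2\le dK_0^2$. Let $V$ be spanned by its eigenvectors with eigenvalue above $\lambda K_0^2$. Then $\dim V\le d/\lambda$, as required.

Let $h^*$ be the projection of $h^{\le d}$ on $\M_k(V)$, and put $R=h^{\le d}-h^*$. Both are sums of terms of the adapted Hermite expansion of $h$. Thus both have degree $d$ and norm at most $K_0$, and
\[
\E[hR]=\|R\|_2^2,\qquad\|h-h^*\|_2^2=\|R\|_2^2+\|h^{>d}\|_2^2 .
\]
For a unit vector $u\in V^\perp$, the operator $\partial_u$ lowers the Hermite degree in $x_{V^\perp}$ by exactly one. So $\partial_uR$ and $\partial_uh^*$ are orthogonal, and $\|\partial_uR\|_2^2\le\|\partial_uh^{\le d}\|_2^2\le\lambda K_0^2$. Proposition \ref{pro:orth} therefore applies to $R/K_0$.

Fix a convex partition with at most $m$ cells. Let $F$ be the projection of $h$ on the piecewise polynomials of degree $k$, so that $\|F\|_2\le K_0$. Then
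\begin{equation}\label{eq:dual}
\|R\|_2^2=\E[(h-F)R]+\E[FR]\le\|h-F\|_2\|R\|_2+\eps^2 .
\end{equation}
Hence $\|R\|_2\le\|h-F\|_2+\eps$. Taking the infimum in \eqref{eq:hard} proves \eqref{eq:inverse}, and \eqref{eq:inverse2} follows from \eqref{eq:tail}.

For the remark, $\bar F=\sum_jg_jP_j$ is the average of $\sum_j1_{Q_j}P_j$ over the random partition. Proposition \ref{pro:orth} and Jensen's inequality give $|\E[\bar FR]|\le\delta K_0K_1$. Take $\delta=\min\{1,\eps^2/(K_0K_1)\}$ and use $\bar F$ in \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:direct}]
Put $\tau=\eps/(2K_0)$ and $T=2/\tau$. Cut $\R$ into the two half-lines outside $[-T,T]$ and $\lceil4/\tau^2\rceil$ intervals of length at most $\tau$. There are at most $5/\tau^2=20K_0^2/\eps^2$ pieces.

On each piece, the conditional Gaussian law satisfies $\operatorname{Var}G\le\tau^2\E\dot G^2$, where $\dot G$ is the derivative. On a bounded interval this follows by comparing $G$ with its value at the point closest to zero, using the Cauchy--Schwarz inequality and the unimodality of the density $\varphi$. On $[T,\infty)$, with $G(T)=0$, it follows from
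\[
T\int G^2\varphi\le\int xG^2\varphi=2\int G\dot G\varphi .
\]
By tensorization, the same Poincar\'e inequality holds on each box of the product grid in $V$.

The projection of $h$ on $\M_k(V)$ is $\sum_\iota c_\iota(x_V)H_\iota(x_{V^\perp})$, where the $H_\iota$ are orthonormal Hermite polynomials of degree at most $k$. We have $\sum_\iota\E|\nabla c_\iota|^2\le\E|\nabla h|^2\le K_0^2$. Replace each $c_\iota$ by its mean on each box. The result $F$ lies in $\M_k(V)$, is a polynomial of degree $k$ on each cell, and satisfies
\[
\|h-F\|_2^2\le\Delta_k(h,V)^2+\tau^2K_0^2=\Delta_k(h,V)^2+\eps^2/4 .
\]
Lemma \ref{l:limit} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Put $\kappa=K_0(d+2)^{-\alpha/2}$; we may assume $\eps<\kappa$. For an integer $J\ge q$ let $N=\binom Jq$. Split the covariates as $x=(u,u',v,z)$, where $u,u'\in\R^J$ and $v\in\R^N$ is indexed by the $q$-subsets $S$ of $\{1,\dots,J\}$. Write $u_S=\prod_{i\in S}u_i$ and
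\[
\ell(u,v)=N^{-1/2}\sum_Su_Sv_S .
\]
Define $h=\kappa\,\ell(u,v)\,G$, where
\[
G=1\quad(k=0),\qquad G=\ell(u',z)\quad(k=1),\qquad G=N^{-1/2}\sum_{l=1}^N\prod_{i=1}^kz_{l,i}\quad(k\ge2).
\]
The block $z$ has dimension $kN$. The function $h$ is multilinear and homogeneous of degree at most $d+1$, with norm $\kappa$. Hence $h\in\W$.

\textit{The mixture.} Cut $\R$ into $M\ge2$ intervals, and let $\phi$ send each point to the Gaussian mean of its interval. Put $\tau^2=\E(X_1-\phi(X_1))^2$, which can be made arbitrarily small. Apply $\phi$ coordinatewise. Then
\[
\|\ell(u,v)-\ell(\phi(u),v)\|_2^2=1-(1-\tau^2)^q\le q\tau^2 .
\]
Given $u$, the linear form $\ell(\phi(u),v)$ is $N(0,\sigma^2)$, where $\sigma$ depends only on $\phi(u)$ and $\E\sigma^2\le1$. Put $\hat\ell=\sigma\phi(\ell(\phi(u),v)/\sigma)$, with $\hat\ell=0$ when $\sigma=0$. Then $\|\hat\ell\|_2\le1$ and $\|\ell(u,v)-\hat\ell\|_2\le(\sqrt q+1)\tau$.

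Let $\hat G=\ell(\phi(u'),z)$ if $k=1$, and $\hat G=G$ otherwise. Since $(u,v)$ and $(u',z)$ are independent,
\[
\|h-\kappa\hat\ell\hat G\|_2\le\kappa(2\sqrt q+1)\tau .
\]
Fix $M$ so that this is less than $\eps$. The function $\kappa\hat\ell\hat G$ is a polynomial of degree $k$ on each of at most $M^{2J+1}$ cells, of the kind treated in Lemma \ref{l:limit}. Take the largest $J$ with $M^{2J+1}\le m$. For large $m$ we then have $N\ge c(\log m)^q$.

\textit{The lower bound.} Let $\dim V=r$, and let $V_1$ be the projection of $V$ on the $(v,z)$ coordinates. Let $V_2$ be the sum of $V_1$ and the $(u,u')$ coordinate space. Since $V\subset V_2$, we have $\M_k(V)\subset\M_k(V_2)$.

The function $h$ has Hermite degree exactly $k+1$ in $(v,z)$. Each term of its projection on $\M_k(V_2)$ thus has positive degree in $x_{V_1}$. The squared norm of that projection is at most $\sum_\omega\|\partial_\omega h\|_2^2$, summed over an orthonormal basis of $V_1$.

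In all three cases, the partial derivatives of $h$ in the coordinates of $(v,z)$ are mutually orthogonal, each with squared norm $\kappa^2/N$. So $\|\partial_\omega h\|_2^2=\kappa^2/N$ for every unit vector $\omega\in V_1$. Consequently $\Delta_k(h,V)^2\ge\kappa^2(1-r/N)$, and $\Delta_k(h,V)\ge\kappa-\eps$ whenever $r\le\eps N/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:number}]
For (i), choose $c_0$ so that Lemma \ref{l:kl}(i) gives $A_{m,k}(h)\le\eps/3$. The choice of $d$ gives $K_0(d+2)^{-\alpha/2}\le\eps/3$. Theorem \ref{thm:inverse}, applied with $\eps/3$, yields $\Delta_k(h,V)\le\eps$. Hence $r\le C_1L^{d+3k+3}$.

For (ii), Theorem \ref{thm:direct} gives a softmax mixture with $\D(h,f)\le2\eps^2$. Apply Lemma \ref{l:kl}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We use the argument of \citet{barron1991}. For a candidate $F$ let $p_F(y|x)=\pi(F(x),y)$ and $\rho(F)=\E\{p_F(Y|X)/p(Y|X)\}^{1/2}$. For each fixed $F$, the variable
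\[
\rho(F)^{-n}\prod_{i=1}^n\{p_F(Y_i|X_i)/p(Y_i|X_i)\}^{1/2}
\]
has mean one. Its value at $F=\hat h$ therefore has mean at most $|\mathcal N|$. Jensen's inequality and the definition of $\hat h$ give
\[
\E[1-\rho(\hat h)]\le\E[-\log\rho(\hat h)]\le\tfrac12\min_FKL(p,p_F)+n^{-1}\log|\mathcal N| .
\]
For parameters in $[-B,B]$, both the KL divergence and one minus the Hellinger affinity are comparable to the squared difference of the parameters. Thus
\[
\E\,KL(p,\hat p)\le C\Big(\min_F\|h-F\|_2^2+n^{-1}\log|\mathcal N|\Big).
\]
Enlarging $V$ if necessary, the polynomial $h^*$ of Theorem \ref{thm:inverse} lies in $\mathcal S$. Truncation does not increase the distance to $h$, so the minimum is at most $(\|h-h^*\|_2+\eps)^2$. Now use \eqref{eq:inverse}, \eqref{eq:tail} and Lemma \ref{l:net}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:diffuse}]
Fix $d>k$ and $0<\eps\le1$. Take $V=\{0\}$ and $R=\sum_{k<i\le d}h^{(i)}$. Then $\|\partial_uR\|_2^2\le C/s$ for all unit vectors $u$. Proposition \ref{pro:orth} and the argument in \eqref{eq:dual} give
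\begin{equation}\label{eq:diff}
\|R\|_2\le A_{m,k}(h)+\eps\qquad\text{whenever }L^{d+3k+3}\le cs .
\end{equation}

I. We have $A_{m,k}(h)\le A_{1,k}(h)=\|h^{>k}\|_2\le\|R\|_2+K_0(d+2)^{-\alpha/2}$. Use \eqref{eq:diff}, let $s\to\infty$, and then let $d\to\infty$ and $\eps\to0$.

II. Take $d=k+1$ and $\eps=1/2$ in \eqref{eq:diff}, so that $A_{m,k}(h)\ge1/2$. By (F3), $\|h\|_{10}$ is bounded, and Lemma \ref{l:kl}(i) applies.

III. For large $s$, the pair $(1,k)$ is admissible, and every admissible pair has $k'\le k$ and $m\le s^\kappa$. Since $A_{m,k'}\ge A_{m,k}$, the claim follows from I.
\end{proof}

\section{Auxiliary results}

\begin{lemma}\label{l:pointwise}
Suppose that the support of the family has at least three points. For $|\theta|\le B$ and any probability measure $G$ on $\R$,
\[
\int\min\{1,(\theta'-\theta)^2\}\,G(d\theta')\le C\,\tau,\qquad
\tau=\Big\|\pi(\theta,\cdot)-\int\pi(\theta',\cdot)\,G(d\theta')\Big\|_{L^1}.
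\]
The constant depends only on $B$ and the family. For the normal location family the bound holds for all $\theta$.
\end{lemma}
\begin{proof}
We may assume that $\tau$ is smaller than a suitable constant. Put $u=a(\theta')-a(\theta)$ and $\Psi=\psi(a(\theta'))-\psi(a(\theta))$. The ratio of the mixture to $\pi(\theta,\cdot)$ is $\rho(y)=\int e^{uy-\Psi}dG$.

Choose three disjoint compact intervals of positive mass. Their masses are bounded below uniformly for $|\theta|\le B$. Since $|\rho-1|$ has mean $\tau$ under $\pi(\theta,\cdot)$, the intervals contain points $y_1<y_2<y_3$ with $|\rho(y_l)-1|\le C\tau$. The gaps $d_1=y_2-y_1$ and $d_3=y_3-y_2$ lie in $[c,C]$.

Define the probability measure $d\tilde G=e^{uy_2-\Psi}dG/\rho(y_2)$. Then $\int e^{-d_1u}d\tilde G$ and $\int e^{d_3u}d\tilde G$ are at most $1+C\tau$. With $E(t)=e^t-1-t\ge0$ and $\bar u=\int u\,d\tilde G$, this says
\[
\int E(-d_1u)\,d\tilde G-d_1\bar u\le C\tau,\qquad\int E(d_3u)\,d\tilde G+d_3\bar u\le C\tau .
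\]
It follows that $|\bar u|\le C\tau$. Since $E(-d_1u)+E(d_3u)\ge cu^2$, we also get $\int u^2d\tilde G\le C\tau$.

Let $I=[\theta-1,\theta+1]$. On $I$ we have $|u|\ge c|\theta'-\theta|$ and $dG/d\tilde G\le C$. Hence $\int_I(\theta'-\theta)^2dG\le C\tau$.

Outside $I$ we have $|u|\ge c$. Convexity of $\psi$ gives $e^{\Psi-uy_2}\ge1+c'u$, where $c'=\dot\psi(a(\theta))-y_2$ is bounded. Therefore
\[
G(I)\ge\rho(y_2)\int_I(1+c'u)\,d\tilde G\ge\rho(y_2)\Big(1-C|\bar u|-C\int u^2d\tilde G\Big)\ge1-C\tau .
\]
This proves the bound. In the normal case, translate $\theta$ to zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:kl}]
(i) Put $\zeta=\sum_j\int g_j\min\{1,(h-P_j)^2\}\,d\gamma\le1$. Lemma \ref{l:pointwise} and the inequalities of Pinsker and Jensen give $\zeta\le C\,KL(p,f)^{1/2}$. Choose a realization of the random partition with $\sum_jw_j\zeta_j\le\zeta$, where $\zeta_j=\int\min\{1,(h-P_j)^2\}\,d\mu_j$.

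If $\zeta_j\le1/4$, then $|P_j|\le1+2\|h\|_{2,\mu_j}$ with $\mu_j$-probability at least $1/2$. By (F4), $\|P_j\|_{10,\mu_j}\le C(1+\|h\|_{10,\mu_j})$. Let $F=P_j$ on these cells. Let $F=0$ on the others, whose total measure is at most $4\zeta$. Then $\|h-F\|_{10}\le C$ and $\E\min\{1,(h-F)^2\}\le5\zeta$. By H\"older's inequality,
\[
\|h-F\|_2^2\le5\zeta+\|h-F\|_{10}^2(5\zeta)^{4/5}\le C\zeta^{4/5}\le C\,KL(p,f)^{2/5}.
\]

(ii) In the normal case, convexity of the KL divergence gives $KL(p,f)\le\D(h,f)/2$. If $|h|\le B$, put $f'=(1-\delta^2)f+\delta^2\pi(0,\cdot)$. This is a softmax mixture of $2m$ experts, obtained by duplicating each score and shifting the intercepts.

Consider the divergence from $\pi(h(x),\cdot)$ to $(1-\delta^2)\pi(P_j(x),\cdot)+\delta^2\pi(0,\cdot)$. It is at most $C(h-P_j)^2+2\delta^2$ when $|h-P_j|\le1$, and it is always at most $C+2\log(1/\delta)$. By convexity, $KL(p,f')\le C\log(1/\delta)\,\D(h,f)+2\delta^2$.
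\end{proof}

\begin{lemma}\label{l:limit}
Partition $\R^s$ into boxes by cutting finitely many linear forms into intervals. Optionally, cut each box along one more linear form, which may depend on the box. If $h\in L^2(\gamma)$ and $F$ is a polynomial of degree $k$ on each resulting cell, then $\|h-F\|_2^2$ is a limit of values $\D(h,f)$, where $f$ has a softmax gate and one expert per cell.
\end{lemma}
\begin{proof}
For cut points $z_1<z_2<\cdots$, the affine function $\sum_{i<l}(y-z_i)$ is the largest in its family exactly when $y$ lies in the $l$th interval. Adding such functions gives affine scores $\sigma_i$ whose maximizer identifies the box $i$. In the same way we get scores $\sigma_{l|i}$ that identify the cell $l$ within the box. As $T\to\infty$, the softmax gate with scores $T^2\sigma_i+T\sigma_{l|i}$ converges almost everywhere to the indicators of the cells. Apply dominated convergence.
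\end{proof}

\begin{lemma}\label{l:net}
The net of Theorem \ref{thm:rate} satisfies $\log|\mathcal N|\le C\,s^{k\vee1}r^d$, where $C$ depends only on $k,d,K_0,\eps$.
\end{lemma}
\begin{proof}
Put $\delta=\eps/(8dK_0)$. By a volume argument, the $s\times r$ matrices with orthonormal columns have a $\delta$-net in operator norm with at most $(1+2/\delta)^{rs}$ elements. The projections on the ranges of two such matrices at distance $\delta$ differ by at most $2\delta$. Rotating through the principal angles gives an orthogonal map $O$ from one range to the other with $\|O-I\|\le4\delta$.

Composition with $O^{-1}$ acts as $O^{\otimes i}$ on the coefficient tensor of the $i$th Hermite component. It therefore moves an element of $\mathcal S$ by at most $4\delta dK_0=\eps/2$.

For fixed $V$, the polynomials of degree $d$ in $\M_k(V)$ form a space of dimension at most $D=(s+1)^k(r+1)^d$. Its ball of radius $K_0$ has an $\eps/2$-net with at most $(1+4K_0/\eps)^D$ elements. Multiplying the two cardinalities proves the lemma.
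\end{proof}

\begin{thebibliography}{99}

\bibitem[Barron and Cover(1991)]{barron1991}
A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \textit{IEEE Transactions on Information Theory}, 37:1034--1054, 1991.

\bibitem[Brascamp and Lieb(1976)]{brascamp1976}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \textit{Journal of Functional Analysis}, 22:366--389, 1976.

\bibitem[Carbery and Wright(2001)]{carbery2001}
A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \textit{Mathematical Research Letters}, 8:233--248, 2001.

\bibitem[Chernozhukov et~al.(2013)]{cck2013}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \textit{Annals of Statistics}, 41:2786--2819, 2013.

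\bibitem[Constantine et~al.(2014)]{constantine2014}
P.~G. Constantine, E.~Dow, and Q.~Wang. Active subspace methods in theory and practice. \textit{SIAM Journal on Scientific Computing}, 36:A1500--A1524, 2014.

\bibitem[De et~al.(2023)]{de2023}
A.~De, S.~Nadimpalli, and R.~A. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575, 2023.

\bibitem[De et~al.(2024)]{de2024}
A.~De, S.~Nadimpalli, R.~O'Donnell, and R.~A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

\bibitem[Diakonikolas et~al.(2023)]{diakonikolas2023}
I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616, 2023.

\bibitem[Fan et~al.(2003)]{fan2003}
J.~Fan, Q.~Yao, and Z.~Cai. Adaptive varying-coefficient linear models. \textit{Journal of the Royal Statistical Society B}, 65:57--80, 2003.

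\bibitem[Geweke and Keane(2007)]{geweke2007}
J.~Geweke and M.~Keane. Smoothly mixing regressions. \textit{Journal of Econometrics}, 138:252--290, 2007.

\bibitem[Ghorbani et~al.(2021)]{ghorbani2021}
B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \textit{Annals of Statistics}, 49:1029--1054, 2021.

\bibitem[Ghosh et~al.(2026)]{ghosh2026}
S.~Ghosh, H.~Nguyen, and A.~Rinaldo. Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.

\bibitem[Hastie and Tibshirani(1993)]{hastie1993}
T.~Hastie and R.~Tibshirani. Varying-coefficient models. \textit{Journal of the Royal Statistical Society B}, 55:757--796, 1993.

\bibitem[He et~al.(2026)]{he2026}
S.~He, B.~Yang, J.~Hu, Z.~Gao, and Y.~Yang. Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501, 2026.

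\bibitem[Jacobs et~al.(1991)]{jacobs1991}
R.~A. Jacobs, M.~I. Jordan, S.~J. Nowlan, and G.~E. Hinton. Adaptive mixtures of local experts. \textit{Neural Computation}, 3:79--87, 1991.

\bibitem[Janson(1997)]{janson1997}
S.~Janson. \textit{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Jiang and Tanner(1999)]{jiang1999}
W.~Jiang and M.~A. Tanner. Hierarchical mixtures-of-experts for exponential family regression models: approximation and maximum likelihood estimation. \textit{Annals of Statistics}, 27:987--1011, 1999.

\bibitem[Jordan and Jacobs(1994)]{jordan1994}
M.~I. Jordan and R.~A. Jacobs. Hierarchical mixtures of experts and the EM algorithm. \textit{Neural Computation}, 6:181--214, 1994.

\bibitem[Klivans et~al.(2008)]{klivans2008}
A.~R. Klivans, R.~O'Donnell, and R.~A. Servedio. Learning geometric concepts via Gaussian surface area. In \textit{Proceedings of FOCS}, pages 541--550, 2008.

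\bibitem[Mansour(1995)]{mansour1995}
Y.~Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. \textit{Journal of Computer and System Sciences}, 50:543--550, 1995.

\bibitem[McFadden(1974)]{mcfadden1974}
D.~McFadden. Conditional logit analysis of qualitative choice behavior. In \textit{Frontiers in Econometrics}, pages 105--142. Academic Press, 1974.

\bibitem[Mendes and Jiang(2011)]{mendes2011}
E.~F. Mendes and W.~Jiang. Convergence rates for mixture-of-experts. arXiv:1110.2058, 2011.

\bibitem[Norets(2010)]{norets2010}
A.~Norets. Approximation of conditional densities by smooth mixtures of regressions. \textit{Annals of Statistics}, 38:1733--1766, 2010.

\bibitem[Pr\'ekopa(1973)]{prekopa1973}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \textit{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.

\bibitem[Samarov(1993)]{samarov1993}
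A.~M. Samarov. Exploring regression structure using nonparametric functional estimation. \textit{Journal of the American Statistical Association}, 88:836--847, 1993.

\bibitem[Su and Zhao(2026)]{su2026}
Z.-Y. Su and Y.-K. Zhao. Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060, 2026.

\bibitem[Villani et~al.(2009)]{villani2009}
M.~Villani, R.~Kohn, and P.~Giordani. Regression density estimation using smooth adaptive Gaussian mixtures. \textit{Journal of Econometrics}, 153:155--173, 2009.

\bibitem[Zeevi et~al.(1998)]{zeevi1998}
A.~J. Zeevi, R.~Meir, and V.~Maiorov. Error bounds for functional approximation and estimation using mixtures of experts. \textit{IEEE Transactions on Information Theory}, 44:1010--1025, 1998.

\end{thebibliography}

\end{document}
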